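# On the Range of Convexity of Linear Probabilistic Constraints with Almost Normal Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear probabilistic constraint with normal coefficients is convex at all levels $p\ge 0.5$. We show that this property is unstable in the strongest possible way. Every relatively closed subset of $(0.5,1)$ is the exact set of levels above $0.5$ at which some constraint with positive right-hand side is convex. The coefficients can be taken independent and standard normal, except for one, whose density is even and has arbitrarily small uniform relative error with respect to the normal density. If the set stays away from $0.5$, the coefficients can instead be taken independent and identically distributed with such a density, the same in all dimensions $n\ge2$. Unimodality excludes this behaviour: for independent coefficients with even, unimodal densities of small relative error $\varepsilon$, convexity holds for $p\ge 0.5+K\sqrt\varepsilon$, where $K$ is an absolute constant. An example shows that the order $\sqrt\varepsilon$ is optimal.

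**Key words.** probabilistic constraints, chance constraints, eventual convexity, value-at-risk

**Mathematics Subject Classification (2020):** 90C15, 60E15

## 1 Introduction

A linear inequality with a random coefficient vector $\xi$ is commonly included in an optimization problem through the feasible set

$$M=\{x\in\mathbb R^n \mid P(\langle \xi,x\rangle\le\alpha)\ge p\}.$$

For normal $\xi$, this set is convex if $p\ge0.5$, by the results of Van de Panne and Popp [13] and Kataoka [8]. Henrion [5] determined all pairs $(p,\alpha)$ for which a normal constraint is convex, nonempty or compact, and he also treated convexity for elliptically symmetric distributions. Convexity above $0.5$ is further known for symmetric log-concave distributions [9] and, by a theorem of Bobkov [3], for symmetric $\kappa$-concave distributions with $\kappa\ge-1$. These results go back to the theory of floating bodies [11], which is surveyed in [12]. For joint or nonlinear constraints, much work is devoted to *eventual convexity*, that is, convexity above some threshold [1, 6, 10, 15]. On the negative side, convexity is well known to fail for certain discrete or very heavy-tailed distributions [2, 7].

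Each of the positive results provides an interval of levels ending at 1. This suggests three questions. First, does convexity at one level say anything about higher levels? Second, how much of the description in [5] survives if the coefficients are only almost normal, even in the strong sense that their densities have a small relative error on the whole real line? Third, which condition on the shape of the densities restores convexity, and from which level on?

We answer the first two questions by a construction. For a symmetric distribution with positive density and for $\alpha>0$, the levels in $(0.5,1)$ at which $M$ is convex form a relatively closed set. Theorem 2.1 shows that there is no other restriction, even if the coefficients are independent and only one of them deviates slightly from normality. Closed sets which stay away from $0.5$ are also realized by independent, identically distributed, almost normal coefficients, in all dimensions $n\ge2$ at once.

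Theorem 2.2 answers the third question. For independent coefficients with even, unimodal densities of small relative error $\varepsilon$, the threshold $0.5$ moves by at most $K\sqrt\varepsilon$, whatever the dimension. No smoothness or concavity is assumed. Example 2.2 gives a lower bound of the same order. To our knowledge, neither the classification nor this threshold has been obtained before. Both follow from one formula, which describes the curvature of the constraint, uniformly in $n$ and $p$, in terms of the coefficient with the largest weight.

## 2 Results

Let $n\ge2$, and let $\xi$ have an even, strictly positive density on $\mathbb R^n$. For $\mu\in\mathbb R^n$ and a bijective affine linear mapping $q$, put

$$M_p^\alpha:=\{x\in\mathbb R^n\mid P(\langle q(x),\mu+\xi\rangle\le\alpha)\ge p\}\qquad(\alpha\in\mathbb R,\ p\in(0,1)).$$

Denote by $Q_p(x)$ the $p$-quantile of $\langle x,\xi\rangle$. For $x\neq0$, this random variable has a continuous, strictly increasing distribution function. Hence $Q_p(x)$ is continuous in $(p,x)$. It is even and positively homogeneous in $x$, and has the sign of $p-0.5$ for $x\ne0$. Moreover,

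$$M_p^\alpha=q^{-1}\big(\{x\mid Q_p(x)+\langle\mu,x\rangle\le\alpha\}\big).\tag{1}$$

We call $\mathcal C(\xi):=\{p\in(0.5,1)\mid Q_p\text{ is convex}\}$ the *range of convexity* of $\xi$.

**Lemma 2.1** *The set $\mathcal C(\xi)$ is closed in $(0.5,1)$. If $p\in\mathcal C(\xi)$, then $M_p^\alpha$ is convex for all $\alpha\in\mathbb R$. If $p\in(0.5,1)\setminus\mathcal C(\xi)$, then $M_p^\alpha$ is nonconvex for all $\alpha>0$.*

**Proof.** The first two statements follow from continuity in $p$ and from (1). Suppose that $M_p^\alpha$ is convex for some $p>0.5$ and $\alpha>0$. Then the gauge $\alpha^{-1}\max\{Q_p+\langle\mu,\cdot\rangle,0\}$ of $q(M_p^\alpha)$ is convex. Thus $Q_p$ is locally convex on the open set $\{Q_p+\langle\mu,\cdot\rangle>0\}$, which contains $x$ or $-x$ for every $x\ne0$. Being even, $Q_p$ is convex on every line missing the origin. On lines through the origin, convexity is obvious. ■

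Let $\varphi$ and $\Phi$ be the density and the distribution function of a standard normal variable $Z$. We denote by $\mathcal F_\varepsilon$ the class of even probability densities

$$f=(1+h)\varphi,\qquad |h|\le\varepsilon .$$

Such a density is called *regular* if $h$ is locally Lipschitz and $|h'(y)|/(1+|y|)$ is essentially bounded. No estimate will depend on this bound.

Throughout, $0<\varepsilon\le\varepsilon_0$ for a sufficiently small absolute constant $\varepsilon_0$. The letters $C,c$ denote positive absolute constants, which may change from line to line. Constants in $O(\cdot)$ are absolute too. In particular, they do not depend on $n$, $p$ or the densities. We write $y=(y_1,y')$ for $y\in\mathbb R^n$.

### 2.1 The curvature of the constraint

In this subsection, the $\xi_i$ are independent with regular densities $f_i=(1+h_i)\varphi\in\mathcal F_\varepsilon$. For a unit vector $x$ and a polynomial $\pi$, let $m_\pi(u)$ be the integral of $\pi(y)\prod_if_i(y_i)$ over the hyperplane $\langle x,y\rangle=u$. The following derivative formulae are known [4]. We include a proof because our densities need not be $C^1$.

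**Lemma 2.2** *The function $Q_p$ is $C^1$ off the origin and $C^2$ off the coordinate axes. If $x$ is a unit vector off the axes, $r=Q_p(x)$ and $v\in\mathbb R^n$, then*

$$\partial_vQ_p(x)=\frac{m_{\langle v,\cdot\rangle}(r)}{m_1(r)},\qquad \partial_v^2Q_p(x)=-\frac{m_{\ell^2}'(r)}{m_1(r)},\qquad\text{where }\ \ell:=\langle v,\cdot\rangle-\partial_vQ_p(x).$$

**Proof.** Put $H(x,u):=P(\langle x,\xi\rangle\le u)$. To check smoothness, we may by symmetry and homogeneity take $x=(1,x')$. With $F_1$ the distribution function of $\xi_1$, the function $H=EF_1(u-\langle x',\xi'\rangle)$ is $C^1$, and $H_u>0$. Its partial derivatives have the form

$$E[\pi(\xi')f_1(u-\langle x',\xi'\rangle)]=\int f_1'(y)\,E[\pi(\xi');\ \langle x',\xi'\rangle\le u-y]\,dy,$$

with $\pi(\xi')=1$ or $-\xi_j$. Suppose that $x_2\ne0$ and integrate out $\xi_2$ first. Since $(1+s^2)f_2(s)$ is bounded and continuous, the inner expectation is $C^1$ in $(x',u)$, with derivatives locally bounded uniformly in $y$. As $f_1'$ is integrable, $H$ is $C^2$ there. The implicit function theorem gives the smoothness of $Q_p$.

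For a test function $\chi$, we have $\int\chi(u)H(x+sv,u)\,du=E\int_{\langle x+sv,\xi\rangle}^\infty\chi$. Differentiation at $s=0$ yields $\partial_vH=-m_{\langle v,\cdot\rangle}$ and $\partial_v^2H=m'_{\langle v,\cdot\rangle^2}$. Also $H_u=m_1$. Now differentiate $H(x+sv,Q_p(x+sv))=p$ twice. ■

A line missing the origin meets the axes in finitely many points. So, for $p>0.5$, the function $Q_p$ is convex if and only if its Hessian is positive semidefinite at all unit vectors $x$ off the axes. The Hessian at $x$ annihilates $x$, so it suffices to test directions $v$ in a subspace complementary to $x$.

Next we need a local limit estimate. It uses the classical device of splitting off a smooth component from each distribution. The factor $\zeta$ in the last bound is what makes our results independent of the dimension. Put $\omega(u):=(1+|u|)^{-6}$.

**Lemma 2.3** *Let $Y$ have finitely many independent components with continuous, not necessarily even densities between $(1-\varepsilon)\varphi$ and $(1+\varepsilon)\varphi$. Let $\|z\|=1$, $w\perp z$, $\|w\|\le1$ and $\zeta:=\max_j|z_j|$. Put $W:=\langle z,Y-EY\rangle$ and $V:=\langle w,Y-EY\rangle$. For $i=0,1,2$, the continuous density $k_i$ of the measure $E[V^i;W\in du]$ satisfies*

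$$k_i=\nu_i\varphi+\Delta_i+\Delta_i^*,\qquad |\Delta_i|+|\Delta_i'|\le C\sqrt\varepsilon\,\omega,\qquad|\Delta_i^*|\le C\sqrt\varepsilon\,\zeta\,\omega,$$

*where $(\nu_0,\nu_1,\nu_2)=(1,0,\|w\|^2)$ and $\Delta_i$ is $C^1$.*

**Proof.** Write $Y_j=(1-I_j)Z_j+I_jX_j$ with independent variables, where $Z_j$ is standard normal, $I_j$ is Bernoulli with mean $\varepsilon$, and $X_j$ has a density at most $2\varphi$. Put $D_j:=I_jX_j-EI_jX_j$ and

$$\tau:=\Big(\sum I_jz_j^2,\ \sum I_jz_jw_j,\ \sum I_jw_j^2,\ \langle z,D\rangle,\ \langle w,D\rangle\Big).$$

The first three components have modulus at most 1 and mean modulus at most $\varepsilon$. Since $ED_j^2\le2\varepsilon$, we get $E\|\tau\|^2\le C\varepsilon$. Moreover, $E\|\tau\|^{16}\le C$ by the Marcinkiewicz–Zygmund inequality $\|\sum U_j\|_{L^{16}}^2\le C\sum\|U_j\|_{L^{16}}^2$ for independent centred $U_j$. Finally, $E(\tau_1-\varepsilon)^4\le\varepsilon\sum z_j^8+3\varepsilon^2(\sum z_j^4)^2\le4\varepsilon\zeta^4$. So the event $\mathcal G:=\{\tau_1\le1/2\}$ satisfies

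$$P(\mathcal G^c)\le C\varepsilon\zeta^4.\tag{2}$$

Given all $I_j$ and $X_j$, the pair $(W,V)$ is normal. On $\mathcal G$, the conditional version of $k_i$ is

$$\Gamma_i(u,\tau)=\frac{P_i}{\sqrt{1-\tau_1}}\,\varphi\Big(\frac{u-\tau_4}{\sqrt{1-\tau_1}}\Big),$$

where

$$P_0=1,\qquad P_1=\tau_5-\frac{\tau_2(u-\tau_4)}{1-\tau_1},\qquad P_2=P_1^2+\|w\|^2-\tau_3-\frac{\tau_2^2}{1-\tau_1}.$$

We have $\Gamma_i(u,0)=\nu_i\varphi(u)$. By the mean value theorem, $\Gamma_i(u,\tau)-\Gamma_i(u,0)$ and its derivative in $u$ are bounded on $\mathcal G$ by $C\|\tau\|(1+\|\tau\|)^8\omega(u)$. The Cauchy–Schwarz inequality and (2) give the asserted bound for $\Delta_i:=E[1_{\mathcal G}\Gamma_i(\cdot,\tau)]-\nu_i\varphi$.

The remainder $\Delta_i^*$ is the density of $E[1_{\mathcal G^c}V^i;W\in du]$. Choose $j$ with $|z_j|=\zeta$, and let $W^\circ,V^\circ$ be the sums $W,V$ without their $j$-th terms. Then

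$$(1+|W|)^6|V|^i\le C(1+|Y_j|)^8(1+|W^\circ|+|V^\circ|)^8.$$

Given all Bernoulli variables and all other components of $Y$, the variable $Y_j$ has a density at most $2\varphi$. Integrating it out, and using (2) and the moment inequality again, we get

$$\frac{|\Delta_i^*(u)|}{\omega(u)}\le\frac C\zeta\,E\big[1_{\mathcal G^c}(1+|W^\circ|+|V^\circ|)^8\big]\le\frac C\zeta P(\mathcal G^c)^{1/2}\le C\sqrt\varepsilon\,\zeta.\qquad■$$

To reach levels near 1, we use Cramér's exponential tilting (see [14]). Let $\Lambda_i(\theta):=\log Ee^{\theta\xi_i}$. The tilted density $e^{\theta y-\Lambda_i(\theta)}f_i(y)$ is proportional to $(1+h_i(y))\varphi(y-\theta)$. It therefore lies between $(1\pm3\varepsilon)\varphi(y-\theta)$, and Lemma 2.3 applies to tilted variables after a shift, with $3\varepsilon$ in place of $\varepsilon$. The tilted mean and variance satisfy

$$|\Lambda_i''(\theta)-1|\le3\varepsilon,\qquad|\Lambda_i'(\theta)-\theta|\le3\varepsilon|\theta|.\tag{3}$$

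For $a\in\mathbb R$, $\lambda\in(0,1]$ and $j=0,1,2$, define

$$B_j:=E[Z^jh_1(a-\lambda Z)],\qquad A_j:=\partial_aB_j=E[Z^jh_1'(a-\lambda Z)],\qquad N:=\int\frac{|h_1'(a-\lambda s)|}{(1+|s|)^4}\,ds.$$

With $\chi_j(s):=s^j\varphi(s)$, differentiation of the convolution gives

$$\partial_a^kB_j=\lambda^{-k}\int\chi_j^{(k)}(s)\,h_1(a-\lambda s)\,ds,\qquad\text{in particular}\quad |A_j|\le C\varepsilon/\lambda.\tag{4}$$

**Proposition 2.1** *Let $p>0.5$, and let $x$ be a unit vector off the axes with $x_1\ge0$. Assume that $x_1=\max_i|x_i|$ or that $\xi_2,\dots,\xi_n$ are standard normal. Put $\lambda:=\|x'\|$ and $r:=Q_p(x)$, and let $t$ be the $p$-quantile of $\xi_1$. Then there is $a\in[0,2r]$ such that*

$$|a-r|\le2\lambda^2r,\qquad|r-t|\le C\sqrt\varepsilon\,\lambda(1+\lambda r),\tag{5}$$

*and, for each unit vector $v\perp x$, with $\beta:=-v_1/\lambda\in[-1,1]$,*

$$\partial_v^2Q_p(x)=r-x_1\big(\beta^2A_2+(1-\beta^2)A_0\big)+R,\qquad|R|\le C\sqrt\varepsilon\,(r+\lambda+N).\tag{6}$$

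*If $\xi_2,\dots,\xi_n$ are standard normal, then $a=rx_1$ and also*

$$|R|\le C\varepsilon(r+|A_0|+|A_2|)+C|A_1B_1|.\tag{7}$$

**Proof.** For $\theta\ge0$, put $b:=(\theta x_1,\Lambda_2'(\theta x_2),\dots,\Lambda_n'(\theta x_n))$. By (3),

$$\|b-\theta x\|\le3\varepsilon\theta\lambda,\qquad|\langle b,x\rangle-\theta|\le3\varepsilon\theta\lambda^2.\tag{8}$$

Choose $\theta$ with $\langle b,x\rangle=r$, and put $a:=\theta x_1$. Then $\theta=r(1+O(\varepsilon))$. The first part of (5) follows from (8) and $1-x_1\le\lambda^2$.

Write $x=(x_1,\lambda z)$ and $v=\beta(-\lambda,x_1z)+(0,w)$, where $w\perp z$ and $\|w\|^2=1-\beta^2$. Introduce the affine functions

$$W:=\langle z,y'-b'\rangle,\qquad V:=\langle w,y'-b'\rangle,\qquad U:=-\lambda(y_1-a)+x_1W,$$

so that $\langle v,y-b\rangle=\beta U+V$. Tilt each $\xi_j$ with parameter $\theta x_j$, and let $k_i$ be the densities of Lemma 2.3 for the tilted vector $\xi'$. Put $g(y):=\varphi(y)(1+h_1(a+y))$. After a rotation in the $(y_1-a,W)$-plane, $m_{V^iU^j}(r+u)$ equals, up to a positive factor independent of $i,j,u$,

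$$e^{-\theta u}J_{ij}(u),\qquad\text{where}\quad J_{ij}(u):=\int s^jg(x_1u-\lambda s)\,k_i(\lambda u+x_1s)\,ds.$$

We claim that, for $i+j\le2$,

$$\begin{aligned}J_{ij}(0)&=\varphi(0)\nu_i(EZ^j+B_j)+O(\sqrt\varepsilon),\\ J_{ij}'(0)&=\varphi(0)\nu_ix_1A_j+O(\sqrt\varepsilon(\lambda+N)).\end{aligned}\tag{9}$$

The part $\nu_i\varphi$ of $k_i$ contributes $\nu_i\varphi(u)E[Z^j(1+h_1(a+x_1u-\lambda Z))]$ to $J_{ij}(u)$. This gives the main terms. If $\xi'$ is standard normal, there are no other terms, and $\theta=r$.

Otherwise $x_1=\max_i|x_i|$, so $\zeta\le x_1/\lambda$. Since $\lambda+x_1\ge1$, we have

$$\varphi(\lambda s)\,\omega(x_1s)\le C\omega(s),\tag{10}$$

which proves the first line of (9). For the second line, consider the contribution of $\Delta\in\{\Delta_i,\Delta_i^*\}$ to $J_{ij}(u)$. After a shift of $s$, it can be written in either of the forms

$$\int\Big(s-\frac{\lambda u}{x_1}\Big)^jg\Big(\frac u{x_1}-\lambda s\Big)\Delta(x_1s)\,ds,\qquad\int\Big(s+\frac{x_1u}\lambda\Big)^jg(-\lambda s)\,\Delta\Big(\frac u\lambda+x_1s\Big)ds.$$

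By the first form, its derivative at $u=0$ has modulus at most

$$\frac C{x_1}\int(1+|s|)^2\big(\lambda(1+|s|)+|h_1'(a-\lambda s)|\big)\varphi(\lambda s)|\Delta(x_1s)|\,ds.$$

If $x_1\ge1/\sqrt2$, this is $O(\sqrt\varepsilon(\lambda+N))$ by (10), for both choices of $\Delta$. If $x_1<1/\sqrt2$, then $\lambda>1/\sqrt2$ and $\zeta/x_1\le\sqrt2$, so the same bound holds for $\Delta_i^*$. For $\Delta_i$ we then differentiate the second form, which gives $O(\sqrt\varepsilon)=O(\sqrt\varepsilon\lambda)$. This proves (9).

By Lemma 2.2 and (9),

$$\partial_vQ_p(x)=\langle v,b\rangle+\gamma,\qquad\gamma:=\frac{\beta J_{01}(0)+J_{10}(0)}{J_{00}(0)}=O(\sqrt\varepsilon).\tag{11}$$

Thus $\ell=\beta U+V-\gamma$. Let $J$ be the linear combination of the $J_{ij}$ obtained by expanding $\ell^2$. Then

$$\partial_v^2Q_p(x)=\frac{\theta J(0)-J'(0)}{J_{00}(0)}.$$

Inserting (9), with $|B_j|\le\varepsilon$ and $|A_j|\le CN$, yields (6). If $\xi'$ is standard normal, then (9) is exact, $\gamma=\beta B_1/(1+B_0)$, and the quotient equals

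$$r(1+O(\varepsilon))-x_1\,\frac{\beta^2A_2+(1-\beta^2)A_0-2\beta\gamma A_1+\gamma^2A_0}{1+B_0}.$$

This gives (7).

Finally, let $r(\vartheta):=Q_p(\cos\vartheta,z\sin\vartheta)$ for $0\le\vartheta\le\arcsin\lambda$. The hypotheses on $x$ hold along this arc for $\vartheta>0$. By (8), (11) and $v\perp x$, we have $|r'(\vartheta)|\le C\sqrt\varepsilon(1+\lambda r(\vartheta))$. Hence $\log(1+\lambda r(\vartheta))$ has a bounded derivative, and $1+\lambda r(\vartheta)\le C(1+\lambda r)$. Integration from $r(0)=t$ proves the second part of (5). ■

### 2.2 Prescribing the range of convexity

Let $S$ be closed in $(0.5,1)$, and put $T:=\{0\}\cup\Phi^{-1}(S)$. By (6), the curvature near the first axis is governed by averages of $h_1'$ over windows of width $\lambda$. We let $h_1'$ oscillate outside $T$, with a wavelength much smaller than the distance to $T$. Windows centred in $T$ then average the oscillation out, while at every other positive point some window detects it.

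Choose an even, smooth function $d\ge0$ whose zero set in $[0,\infty)$ is $T$, with $|d'|\le1$, $|d''|\le1$ and $d(y)\le(1+|y|)^{-1}$. A sum of bump functions with sufficiently small coefficients will do. Note that $d(y)\le|y|$. Put $\rho:=\varepsilon d/20$. On each component of $(0,\infty)\setminus T$, let $\Theta$ be a primitive of $1/\rho$, and set

$$G(y):=-10\,y\rho(y)^2\Big(\cos\Theta(y)+\frac14\cos2\Theta(y)\Big).$$

Put $G:=0$ on $T$, extend $G$ to an odd function, and define

$$F_S:=\Phi+\varphi G,\qquad f_S:=F_S'=(1+h)\varphi,\qquad h:=G'-yG.$$

**Lemma 2.4** *The function $f_S$ is a regular, Lipschitz density in $\mathcal F_\varepsilon$. For $p>0.5$, one has $F_S^{-1}(p)\in T$ if and only if $p\in S$. For $h_1=h$, $a\ge0$ and $\lambda\in(0,1]$, the following hold:*

1. *$N\le C(a+\lambda)$ and $|A_0|+|A_2|\le C\varepsilon a\,(1+d(a)/\lambda)$.*
2. *If $a\le\lambda$, then $|A_0|+|A_2|+|A_1B_1|\le C\varepsilon a$.*
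3. *For each $t\in(0,\infty)\setminus T$, there is $\lambda\in(0,2\rho(t)]$ such that $A_2\ge1.8\,t$ whenever $|a-t|\le\varepsilon^{1/4}\lambda$.*

**Proof.** On $(0,\infty)\setminus T$,

$$G'=10y\rho\Big(\sin\Theta+\frac12\sin2\Theta\Big)-10(y\rho^2)'\Big(\cos\Theta+\frac14\cos2\Theta\Big).$$

The quantities $\rho$, $\rho/y$, $y\rho$, $|\rho'|$ and $|\rho''|$ are at most $\varepsilon/20$. Differentiating once more, we obtain there

$$|h(y)|\le20y\rho(y)=\varepsilon y\,d(y),\qquad h'(y)=10y(\cos\Theta+\cos2\Theta)+O(\varepsilon y).\tag{12}$$

At points of $T$, the function $G$ vanishes to second order. Thus $G$ is $C^1$, and $h$ is even, continuous and zero on $T$. By (12), $h$ is locally Lipschitz, $|h'(y)|\le C|y|$ almost everywhere, and $|h(y)|\le\varepsilon\min\{1,y^2\}$. Since $\varphi G$ vanishes at infinity, $f_S$ integrates to 1. This proves the first assertion. The second holds because $F_S$ is strictly increasing and agrees with $\Phi$ on $T$.

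The bound on $N$ follows from $|h'(y)|\le C|y|$. If $a\ge\lambda$, then

$$|h(a-\lambda s)|\le\varepsilon a(1+|s|)(d(a)+\lambda|s|),$$

and (4) gives statement 1. For $a\in[0,\lambda]$, formula (4) and $|h(y)|\le\varepsilon y^2$ give $|\partial_a^kB_j|\le C\varepsilon\lambda^{2-k}\le C\varepsilon$ for $k=1,2$. Since $h$ is even, $A_0$, $A_2$ and $B_1$ vanish at $a=0$. This proves statement 2 and completes statement 1.

For statement 3, let $\lambda=\sigma\rho(t)$ with $\sigma\in\{1/2,1,2\}$, and put $y:=a-\lambda Z$. If $|Z|\le\varepsilon^{-1/4}$, then $|y-t|\le4\varepsilon^{-1/4}\rho(t)$. Hence $\rho=\rho(t)(1+O(\varepsilon^{3/4}))$ between $t$ and $y$, and these points lie in the same component of $(0,\infty)\setminus T$. Therefore

$$\Theta(y)=\Theta(t)-\sigma Z+O(\varepsilon^{1/4}),\qquad y=t(1+O(\varepsilon^{3/4})).$$

The event $|Z|>\varepsilon^{-1/4}$ contributes $O(\varepsilon t)$ to $A_2$, because $|h'(y)|\le Ct(1+|Z|)$. With $\psi(\sigma):=E[Z^2\cos\sigma Z]=(1-\sigma^2)e^{-\sigma^2/2}$, formula (12) now gives

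$$A_2=10t\,\big[\psi(\sigma)\cos\Theta(t)+\psi(2\sigma)\cos2\Theta(t)\big]+O(\varepsilon^{1/4}t).$$

We have $\psi(1/2)>0.6$, $\psi(1)=0$, $\psi(2)<-0.4$ and $|\psi(4)|<0.01$. Choose

- $\sigma=1/2$ if $\cos\Theta(t)\ge1/2$,
- $\sigma=2$ if $\cos\Theta(t)\le-1/2$,
- $\sigma=1$ otherwise, in which case $\cos2\Theta(t)<-1/2$.

In each case the bracket is at least $0.19$, and statement 3 follows. ■

**Theorem 2.1** *There are absolute constants $\varepsilon_0,K>0$ with the following property. For every $\varepsilon\in(0,\varepsilon_0]$ and every relatively closed set $S\subseteq(0.5,1)$, there is a Lipschitz density $f_S\in\mathcal F_\varepsilon$ such that, for all $n\ge2$ and independent $\xi_1,\dots,\xi_n$:*

*(i) If $\xi_1$ has density $f_S$ and $\xi_2,\dots,\xi_n$ are standard normal, then $\mathcal C(\xi)=S$.*

*(ii) If all $\xi_i$ have density $f_S$, then*

$$S\cap[0.5+K\sqrt\varepsilon,1)\subseteq\mathcal C(\xi)\subseteq S.$$

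*In particular, if $S$ stays away from $0.5$, then $\mathcal C(\xi)=S$ holds in (ii) for all sufficiently small $\varepsilon$.*

**Proof.** Let $p>0.5$ and $t:=F_S^{-1}(p)$.

First, let $p\notin S$, so that $t\notin T$. Take $\lambda$ from statement 3 of Lemma 2.4, and put

$$x:=(\sqrt{1-\lambda^2},\lambda,0,\dots,0),\qquad v:=(-\lambda,x_1,0,\dots,0).$$

Then $\beta=1$ and $\lambda\le\varepsilon\min\{t,(1+t)^{-1}\}$. The second inequality in (5) gives $r\le2t$, whence $\lambda r\le2\varepsilon$. Using (5) again, we get

$$|r-t|+|a-t|\le C\sqrt\varepsilon\lambda\le\varepsilon^{1/4}\lambda.$$

By (6) and Lemma 2.4, in both cases (i) and (ii),

$$\partial_v^2Q_p(x)\le t-1.8\,t+O(\sqrt\varepsilon\,t)<0.$$

Thus $p\notin\mathcal C(\xi)$.

Now let $p\in S$, so that $d(t)=0$. Let $x$ be a unit vector off the axes. By symmetry we may assume $x_1\ge0$, and in case (ii) also $x_1=\max_i|x_i|$. We claim that

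$$|A_0|+|A_2|\le C\varepsilon r.\tag{13}$$

If $\lambda r\ge1$, this follows from (4). If $\lambda r<1$, then (5) gives $d(a)\le|a-t|\le C\lambda$, and statement 1 of Lemma 2.4 applies.

By (6) and (13), it remains to show that $|R|\le r/2$. The bound on $N$ gives $|R|\le C\sqrt\varepsilon(r+\lambda)$, which suffices if $r\ge\lambda$. Let $r<\lambda$. In case (i), we have $a=rx_1\le\lambda$, so $|R|\le C\varepsilon r$ by (7) and statement 2 of Lemma 2.4. In case (ii), we use that the density of $\langle x,\xi\rangle$ is at most 1 by Lemma 2.3, whence

$$r\ge p-0.5.\tag{14}$$

For $p\ge0.5+K\sqrt\varepsilon$, it follows that $|R|\le C(\sqrt\varepsilon+K^{-1})r\le r/2$ if $K$ is large enough. ■

We do not determine the behaviour in (ii) at levels of $S$ below $0.5+K\sqrt\varepsilon$.

**Example 2.1** *Let $\alpha>0$. There are independent, identically distributed coefficients, with arbitrarily small relative deviation from the normal density, for which $M_p^\alpha$ is convex at $p=0.95$ and $p=0.99$ and at no other level above $0.5$. The choice $S=\{1-10^{-k}\mid k\ge1\}$ gives infinitely many changes between convexity and nonconvexity as $p\to1$. One may also take for $S$ the empty set, or a Cantor set in $[0.9,0.99]$.*

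**Remark 2.1** *In case (i), the violation probability of every decision differs from its value under the normal distribution by a factor between $1-\varepsilon$ and $1+\varepsilon$. So the nonconvexity is small in terms of risk. On the other hand, no comparison of this kind with the normal distribution, however tight, implies eventual convexity.*

### 2.3 Unimodal coefficients

An even density is *unimodal* if it is nonincreasing on $[0,\infty)$. For such densities, Proposition 2.1 settles all points except those very close to an axis. There we use the following bounds.

**Lemma 2.5** *Let $\xi'$ have independent components with continuous densities in $\mathcal F_\varepsilon$. Let $\|z\|=1$ and $\ell(y)=\beta\langle z,y\rangle+\langle w,y\rangle-\gamma$, where $w\perp z$ and $\beta^2+\|w\|^2+\gamma^2=1$. Then the continuous density $\Psi$ of $E[\ell(\xi')^2;\langle z,\xi'\rangle\in ds]$ satisfies $\Psi(s)\le Ce^{-s^2/3}$ on $\mathbb R$, and $\Psi(s)\ge ce^{-s^2}$ on at least one of the half-lines $s\ge1$ and $s\le-1$.*

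**Proof.** Put $\Lambda(\theta):=\sum_i\Lambda_i(\theta z_i)$, and choose $\theta$ with $\Lambda'(\theta)=s$. By (3), $I:=\theta s-\Lambda(\theta)$ lies between $0.4s^2$ and $0.6s^2$. The tilted mean $b:=(\Lambda_i'(\theta z_i))_i$ satisfies $|\langle w,b\rangle|=|\langle w,b-\theta z\rangle|\le|s|\|w\|$. On the hyperplane $\langle z,y\rangle=s$, we have

$$\ell=\langle w,y-b\rangle+\kappa,\qquad\kappa:=\beta s-\gamma+\langle w,b\rangle.$$

Apply Lemma 2.3 at $u=0$ to the tilted variables, with $w$ normalized if it is nonzero. This gives

$$\Psi(s)=e^{-I}(\|w\|^2+\kappa^2)(\varphi(0)+O(\sqrt\varepsilon)).$$

The upper bound follows. For the lower bound, take a half-line on which $\beta\gamma s\le0$. There $|\beta s-\gamma|\ge|\beta|+|\gamma|\ge1-\|w\|$. So either $\|w\|\ge1/(4|s|)$ or $|\kappa|\ge1/2$. In both cases $\|w\|^2+\kappa^2\ge1/(16s^2)$. ■

**Theorem 2.2** *There are absolute constants $\varepsilon_0,K>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, and let $\xi_1,\dots,\xi_n$ be independent with unimodal densities in $\mathcal F_\varepsilon$, not necessarily equal or continuous. Then $M_p^\alpha$ is convex for all $\alpha\in\mathbb R$ and all $p\in[0.5+K\sqrt\varepsilon,1)$.*

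**Proof.** Replace $\xi_i$ by $\sqrt{1-\delta^2}\,\xi_i+\delta Z_i$, with independent standard normal $Z_i$. This replaces $h_i(y)$ by $Eh_i(\sqrt{1-\delta^2}\,y+\delta Z)$, so the new densities are regular and belong to $\mathcal F_\varepsilon$. They are unimodal, as convolutions of even unimodal densities. The quantiles converge as $\delta\to0$. We may therefore assume regularity.

Let $x$ be a unit vector off the axes. After renumbering and changing signs, $x_1=\max_i|x_i|$. As in (14), $r\ge K\sqrt\varepsilon$.

Unimodality gives $h_1'(y)\le y(1+h_1(y))\le2y$ for $y>0$. Since $h_1$ is even and $|h_1|\le\varepsilon$, every interval $I\subseteq[-Y,Y]$ satisfies $\int_I|h_1'|\le4Y|I|+4\varepsilon$. Splitting the integral defining $N$ into unit intervals, we find $N\le C(1+r+\varepsilon/\lambda)$. By (4) and (6), there is an absolute constant $C_1$ with

$$\partial_v^2Q_p(x)\ge r-C_1\sqrt\varepsilon(1+r)-\frac{C_1\varepsilon}\lambda\ge\frac r2-\frac{C_1\varepsilon}\lambda$$

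for all unit vectors $v\perp x$, provided that $K\ge4C_1$ and $C_1\sqrt{\varepsilon_0}\le1/4$. So the Hessian is positive semidefinite if $\lambda r\ge2C_1\varepsilon$.

Now let $\lambda r<2C_1\varepsilon$, and put $L:=r/\lambda$ and $\bar r:=r/x_1$. Then $\lambda\le\sqrt\varepsilon$ and

$$L\ge\frac{K^2}{2C_1},\qquad K\sqrt\varepsilon\le\bar r\le\frac L{10}.\tag{15}$$

We take $K$ so large that $L\ge4$. It suffices to test directions $v\neq0$ with $v_1=0$. For these, the function $\ell$ of Lemma 2.2 does not depend on $y_1$. Up to a positive factor, it has the form required in Lemma 2.5, with $z=x'/\lambda$. Hence $m_{\ell^2}(u)$ is a positive multiple of $\int f_1((u-\lambda s)/x_1)\Psi(s)\,ds$, and $\partial_v^2Q_p(x)$ has the sign of

$$\int-f_1'(y)\,\Psi\big(L(1-y/\bar r)\big)\,dy.\tag{16}$$

The integrand is nonnegative for $y>0$. By Lemma 2.5, its second factor is at least $ce^{-L^2/4}$ on one of the intervals $[\bar r/2,3\bar r/4]$ and $[5\bar r/4,3\bar r/2]$. Across either interval, $f_1$ decreases by at least

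$$\varphi(3\bar r/2)\Big((1-\varepsilon)\Big(1+\frac5{32}\bar r^2\Big)-(1+\varepsilon)\Big)\ge\frac{\bar r^2}8\varphi(3\bar r/2)$$

if $K$ is large. In view of (15), the half-line $y>0$ contributes at least $c\bar r^2e^{-0.27L^2}$ to (16).

For $k\ge1$ and $y\in[-k\bar r,-(k-1)\bar r]$, the second factor is at most $Ce^{-k^2L^2/3}$. The variation of $f_1$ on this interval is at most $f_1(0)-f_1(k\bar r)\le\varepsilon+k^2\bar r^2\le2k^2\bar r^2$. So the contribution of $y<0$ has modulus at most

$$C\bar r^2\sum_{k\ge1}k^2e^{-k^2L^2/3}\le C\bar r^2e^{-L^2/3}.$$

Since $1/3>0.27$, the first inequality in (15) shows that (16) is positive for a sufficiently large absolute constant $K$. ■

Theorem 2.2 applies, for instance, to sufficiently fine symmetric histograms of the normal density. Products of such densities have jumps in the interior of their support, so they are not $\kappa$-concave for any $\kappa$. Nor are they elliptically symmetric. They are thus covered by none of [3], [5] and [9].

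The next example shows that the threshold cannot be lowered to $0.5$, or even to $0.5+o(\sqrt\varepsilon)$.

**Example 2.2** *For every sufficiently small $\varepsilon>0$, there is a mixture $f\in\mathcal F_\varepsilon$ of two centred normal densities with the following property. For independent coefficients with density $f$, all $n\ge2$ and all $\alpha>0$, the set $M_p^\alpha$ is nonconvex at some level $p\ge0.5+c\sqrt\varepsilon$.*

**Proof.** For $0<\delta\le\sqrt\varepsilon$, put

$$h(y):=\varepsilon\Big(e^{-y^2/(2\delta^2)}-\frac\delta{\sqrt{1+\delta^2}}\Big).$$

Then $f=(1+h)\varphi$ belongs to $\mathcal F_\varepsilon$ and is a mixture of the stated kind. In particular, it is unimodal. Let $x:=(\sqrt{1-\delta^2},\delta,0,\dots,0)$, $v:=(-\delta,x_1,0,\dots,0)$ and

$$p:=P(\langle x,\xi\rangle\le\delta)\ge0.5+(1-\varepsilon)^2(\Phi(\delta)-0.5)\ge0.5+\delta/4.$$

In Proposition 2.1, we have $r=\lambda=\delta$, $\beta=1$, $N\le C\varepsilon/\delta$ and $s:=a/\delta=1+O(\delta^2)$. From $E[Z^2e^{-(s-Z)^2/2}]=(2+s^2)e^{-s^2/4}/(4\sqrt2)$, we get

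$$A_2=\frac\varepsilon\delta\cdot\frac{s(2-s^2)}{8\sqrt2}e^{-s^2/4}\ge0.06\,\frac\varepsilon\delta.$$

By (6), $\partial_v^2Q_p(x)\le2\delta-0.05\,\varepsilon/\delta$. This is negative for $\delta=\sqrt\varepsilon/10$. Now apply Lemma 2.1. ■

### 2.4 The possible regions of convexity

For normal distributions, [5, Theorem 2.2] describes the region

$$\mathcal R^{conv}:=\{(p,\alpha)\in(0,1)\times\mathbb R\mid M_p^\alpha\text{ is convex}\}.$$

In the centred case, we can now list all regions that arise from symmetric distributions with positive density.

**Theorem 2.3** *Let $n\ge2$ and $\mu=0$. A set is the region $\mathcal R^{conv}$ of some $\xi$ with an even, strictly positive density if and only if it equals*

$$\big\{((0,0.5]\cup S)\times(0,\infty)\big\}\ \cup\ \big\{(0,1)\times\{0\}\big\}\ \cup\ \big\{[0.5,1)\times(-\infty,0)\big\}$$

*for a relatively closed set $S\subseteq(0.5,1)$. Each of these regions is attained by a vector with independent components whose joint density has arbitrarily small uniform relative error with respect to the standard normal density.*

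**Proof.** We use (1) and the sign of $Q_p$. If $\alpha\ge0$ and $p\le0.5$, then $M_p^\alpha=\mathbb R^n$. If $\alpha=0$ and $p>0.5$, then $M_p^\alpha$ is a single point. If $\alpha<0$ and $p\ge0.5$, it is empty. If $\alpha<0$ and $p<0.5$, then $q(M_p^\alpha)$ is nonempty and symmetric and misses the origin, so it is nonconvex. For $\alpha>0$ and $p>0.5$, Lemma 2.1 gives the stated form with $S=\mathcal C(\xi)$. The converse and the last assertion follow from Theorem 2.1(i). ■
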